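# A Square-Root Law for Post-Activation Batch Normalization in Wide Random ReLU Networks on Manifold Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BN) is thought to speed up training by improving the conditioning of the Hessian. We determine the exponent of this improvement for ReLU networks of fixed depth, with Gaussian weights and biases at initialization and BN after each activation. The inputs are $N$ unit vectors spread over a closed $d$-dimensional manifold according to a positive Lipschitz density. The widths are polynomially large in $N$, and the BN stabilizer is polynomially small.

For random samples with $d\ge2$, the $k$th eigenvalue of the Gram matrix of layer $\ell$ is $Nk^{-1-2^{2-\ell}/d+o(1)}$ for all but the last $o(N)$ indices, with high probability. For evenly spread and well separated inputs, the output-layer Hessian of the square loss at depth $L$ has condition number $N^{1+2^{2-L}/d+o(1)}$. Without normalization it is at least $N^{1+3/d-o(1)}$ at every fixed depth. The same exponents separate the two networks when the output layer is trained on one example per step.

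**Keywords:** Deep neural networks, Batch normalization, Preconditioning, Spectral bias, Gaussian fields

## 1. Introduction

Batch normalization (Ioffe and Szegedy, 2015) centers each hidden variable and scales it to unit variance. Lange, Helfrich and Ye (2021) proposed that it works as a preconditioner. They factored the Hessian of a neuron through the activation matrix of the preceding layer, and showed that standardizing this matrix is a nearly optimal column scaling. Their bound allows a large gain when the variances of the neurons differ widely. It does not say how large the gain is in a given network, or what happens when normalized layers are stacked.

We answer both questions for wide random ReLU networks on manifold data. Normalization changes the exponent with which the condition number grows in the sample size, and each further layer changes it again. The gain comes from neurons that are almost dead. Such a neuron is active on one small patch of the data, and BN rescales it to a bump of unit variance.

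Our results concern fixed depth, Gaussian initialization with nonzero bias variance, polynomial width and a polynomially small stabilizer. The contributions are as follows.

- We prove matching upper and lower bounds, up to a factor $k^{o(1)}$, for the $k$th eigenvalue of every normalized layer (Theorem 1). The network has finite width and uses its actual batch statistics. The data need no symmetry.
- For well separated data, each normalized layer after the first takes the square root of $\kappa/N$, up to a factor $N^{o(1)}$, where $\kappa$ is the condition number (Corollary 2).
- No rescaling of the neurons by bounded factors lowers the exponent below $1+3/d$, at any fixed depth or any width (Proposition 3).
- On well separated data, single-example training of the output layer takes $N^{1+2^{2-L}/d+o(1)}$ steps with BN. Without BN it takes at least $N^{1+3/d-o(1)}$ steps for some labels, at any constant learning rate (Corollary 4).

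Throughout, $|\cdot|$ is the Euclidean norm, $e$ is the vector of ones, and $u_+=\max(u,0)$. Eigenvalues are listed in decreasing order. Functions of vectors act entrywise.

Section 2 defines the network and reviews related work. Section 3 gives the spectral results, and Section 4 applies them to training. The longer proofs are in the appendix.

## 2. Batch Normalization and Related Work

Let $x_1,\dots,x_N\in\mathbb R^{n_0}$ be a batch and put $g_i^{(0)}=x_i$. A post-activation BN network with widths $n_1,\dots,n_L$ is defined by

$$h_i^{(\ell)}=\big(W^{(\ell)}g_i^{(\ell-1)}+b^{(\ell)}\big)_+,\qquad g_i^{(\ell)}=\frac{h_i^{(\ell)}-\mu}{\sqrt{\sigma^2+\epsilon}}.\tag{1}$$

Here $\mu$ and $\sigma^2$ are the mean and variance vectors of $h_1^{(\ell)},\dots,h_N^{(\ell)}$. The number $\epsilon\ge0$ is the stabilizer, and $0/0=0$. The trainable scale and shift of BN have their initial values 1 and 0.

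All parameters are independent centered Gaussians. The entries of $W^{(1)}$ have variance 1, and those of $W^{(\ell)}$ have variance $1/n_{\ell-1}$ for $\ell\ge2$. The biases have a fixed variance $\tau^2>0$.

Let $G_\ell$ be the matrix with rows $g_i^{(\ell)T}$, and set

$$K_\ell=\frac1{n_\ell}G_\ell G_\ell^T,\qquad \widehat G_\ell=\Big[e,\ \frac{G_\ell}{\sqrt{n_\ell}}\Big],\qquad \kappa_\ell=\frac{\lambda_1(ee^T+K_\ell)}{\lambda_N(ee^T+K_\ell)}\in[1,\infty].$$

Lange et al. (2021) show that the Hessian of a neuron fed by layer $\ell$ has the form $\widehat G_\ell^TS\widehat G_\ell$ with $S$ diagonal. We have inserted the usual factor $n_\ell^{-1/2}$ on the weights. For a linear output and the square loss, $S=I/N$. A finite $\kappa_\ell$ is then the ratio of the largest to the smallest nonzero Hessian eigenvalue, which is the condition number in their convergence theory. Their guarantee, based on van der Sluis (1969), compares standardization with the best diagonal scaling but evaluates neither.

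Several works study normalization in random networks. Yang et al. (2019) develop a mean field theory of BN at a fixed batch size. Daneshmand et al. (2021) prove an orthogonalization effect for linear layers. Jacot et al. (2019) show that a last BN layer controls the constant mode of the neural tangent kernel. Agarwal et al. (2021) normalize the activation function by fixed constants, and obtain good conditioning at a depth logarithmic in the sample size and inverse separation. Cai et al. (2024) estimate the mean, variance and maximum of the tangent kernel eigenvalues under normalization, and observe a reduced spectral bias. Paquette et al. (2026) report measured spectral slopes across the layers of random networks. To our knowledge, the decay exponent of a deep nonlinear BN network has not been determined before.

The closest result is that of Bietti and Bach (2021), which builds on Bach (2017); see also Chen and Xu (2021). On the $d$-sphere at infinite width, unnormalized ReLU features have eigenvalue decay $k^{-1-3/d}$ at every depth, and the tangent kernel has decay $k^{-1-1/d}$. Bietti and Bach also show that the discontinuous step activation halves a smoothness exponent at each layer. Di Lillo et al. (2025) develop the geometry of this effect. We find the same halving for ReLU with BN.

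Those proofs compose scalar kernel functions. This is not possible for (1), where the scale of a neuron depends on its values on the whole batch. We study instead the location of the maximum of a Gaussian field. The link between that location and one-sided barrier probabilities goes back to Molchan (1999). Cameron–Martin shifts are a standard tool for such probabilities (Aurzada and Dereich, 2013). Ota (2026) studies near-maximizers of general Gaussian processes.

## 3. The Spectrum of Normalized Layers

### 3.1 Assumptions on the Batch

Let $M$ be a smooth, compact, connected submanifold without boundary of the unit sphere in $\mathbb R^{n_0}$, of dimension $d\ge1$. Let $\nu$ be a probability measure on $M$ with a positive Lipschitz density. Write $B(x,r)=\{y\in M:|x-y|\le r\}$, and fix a constant $C_0\ge1$.

We call a batch $x_1,\dots,x_N\in M$ *evenly spread* if $M$ has a partition into cells $V_1,\dots,V_N$ with

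$$\nu(V_i)=1/N,\qquad V_i\subset B\big(x_i,\,N^{-1/d}(\log N)^{C_0}\big).$$

We call $x_i$ *isolated* if $|x_i-x_j|\ge N^{-1/d}(\log N)^{-C_0}$ for all $j\ne i$. The batch is *well separated* if all its points are isolated.

A regular grid on a torus, fed to the network through sines and cosines, has both properties.

Now consider an i.i.d. sample from $\nu$ with $d\ge2$. García Trillos et al. (2020, Theorem 2) show that, with probability $1-O(N^{-2})$, such a partition exists with radius $O(N^{-1/d}(\log N)^{3/4})$. Each point fails to be isolated with probability $O(1/\log N)$. So, with probability tending to one, a random sample is evenly spread and has $(1-o(1))N$ isolated points.

### 3.2 The Square-Root Law

Put $q_\ell=2^{2-\ell}$, so that $q_1=2$, $q_2=1$, $q_3=1/2$, and so on.

**Theorem 1.** *Fix $M,\nu,C_0,\tau,L$ and $\gamma>0$. There are a constant $C$ and a function $\Gamma(k)=k^{o(1)}$ such that the following holds for all large $N$. Let the batch be evenly spread with $m$ isolated points, and assume*

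$$n_\ell\ge N^{1+q_\ell/d+\gamma}\quad(1\le\ell\le L),\qquad 0\le\epsilon\le N^{-1-4/d}.$$

*Then, with probability at least $1-\exp(-N^{\gamma/4})$, for all $\ell\le L$ and $1\le k<m$,*

$$\frac{N\,k^{-1-q_\ell/d}}{\Gamma(k)}\le\lambda_k(K_\ell)\le\Gamma(k)\,N\,k^{-1-q_\ell/d},$$

*and the diagonal entries of $K_\ell$ are at most $C$.*

Since $K_\ell e=0$ and $\operatorname{tr}K_\ell\le N$, we have $\kappa_\ell=N/\lambda_{N-1}(K_\ell)$. Taking $k=N-1$ gives the condition number.

**Corollary 2.** *If the batch in Theorem 1 is also well separated, then with the same probability*

$$\kappa_\ell=N^{1+2^{2-\ell}/d+o(1)}\qquad(1\le\ell\le L).$$

*In particular, $\kappa_{\ell+1}/N=(\kappa_\ell/N)^{1/2}N^{o(1)}$ for $1\le\ell<L$.*

Any positive semidefinite matrix of trace at most $N$ has $\lambda_k\le N/k$. Deep BN networks therefore approach the smallest decay exponent that standardized features can have. From the third layer on, their features decay more slowly than the full tangent kernel of an unnormalized ReLU network on the sphere.

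### 3.3 Relation to Vanilla Networks

Replace the second formula in (1) by

$$g_i^{(\ell)}=\operatorname{diag}(a^{(\ell)})\big(h_i^{(\ell)}-c^{(\ell)}\big),\qquad \|a^{(\ell)}\|_\infty\le A.\tag{2}$$

Here $A$ is fixed. The vectors $a^{(\ell)}$ and $c^{(\ell)}$ may depend in any way on the batch and on the first $\ell$ layers. This covers vanilla networks, centering alone, normalized ReLU activations, and BN with a stabilizer $\epsilon>0$ that is held fixed as $N$ grows.

**Proposition 3.** *For the network (2), with any widths and any batch in $M$,*

$$\mathbb E\,\lambda_k(K_\ell)\le CNk^{-1-3/d}\qquad(C\le k\le N),$$

*where $C$ depends only on $M,\tau,A,\ell$. Consequently $\kappa_\ell\ge N^{1+3/d}/\log N$ with probability $1-O(1/\log N)$.*

So the gain in Theorem 1 requires rescaling neurons of very small variance. This supports the mechanism proposed by Lange et al. (2021). For evenly spread, well separated data on a closed curve, the condition numbers are as follows, up to factors $N^{o(1)}$.

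| Layer | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Vanilla (lower bound) | $N^4$ | $N^4$ | $N^4$ | $N^4$ |
| Post-activation BN | $N^3$ | $N^2$ | $N^{3/2}$ | $N^{5/4}$ |

### 3.4 Why the Exponent Halves

The following informal picture guides the proof. Suppose a pre-activation falls by about $r^q$ at distance $r$ from its maximum. With probability about $r^q$, the bias makes the neuron active only on a patch of radius $r$. BN turns this neuron into a bump of unit variance.

The next pre-activation therefore has variance $r^q$ at scale $r$, and so it fluctuates by $r^{q/2}$. The first layer has quadratic maxima, which gives $q_1=2$. The rescaled bumps play a role similar to that of the scaled hat functions in a multilevel preconditioner (Bramble et al., 1990).

The main difficulty is to show that the maximum is almost equally likely to fall in every small patch, although the field is neither smooth nor stationary. We do this by carrying an approximate local symmetry through the layers.

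## 4. Training with Mini-Batch Size One

Fix the hidden layers and their batch statistics. Train the output layer on the loss $\mathcal L(w)=\frac1{2N}|\widehat G_Lw-y|^2$ by

$$w_{j+1}=w_j-\alpha\,(\widehat g_i^{\,T}w_j-y_i)\,\widehat g_i,\tag{3}$$

where $\widehat g_i^{\,T}$ is a row of $\widehat G_L$ drawn uniformly at each step. In terms of the weights on the raw activations $h^{(L)}$, this is the preconditioned step of Lange et al. (2021), with full-batch statistics and a factor $1/n_L$ on the weights.

**Corollary 4.** *(a) In the setting of Corollary 2, take $\alpha=1/(1+C)$ with $C$ from Theorem 1. For all labels and $0<\rho\le1/2$, iteration (3) reaches $\mathbb E\mathcal L(w_j)\le\rho\mathcal L(w_0)$ within $N^{1+2^{2-L}/d+o(1)}\log(1/\rho)$ steps.*

*(b) For the network (2), the following holds with probability $1-O(1/\log N)$. For every constant $\alpha>0$ there are labels for which halving the expected loss takes at least $cN^{1+3/d}/\log N$ steps.*

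**Proof.** (a) We use the standard argument for randomized Kaczmarz iterations (Strohmer and Vershynin, 2009). Let $w^*$ be the interpolant nearest to $w_0$. The error $w_j-w^*$ stays in the row space of $\widehat G_L$. Since $\alpha|\widehat g_i|^2\le1$, a step lowers its squared norm by at least $\alpha(\widehat g_i^{\,T}(w_j-w^*))^2$. Averaging over $i$ gives the contraction factor $1-\alpha/\kappa_L$. Hence
$$\mathbb E\mathcal L(w_j)\le\kappa_L(1-\alpha/\kappa_L)^j\mathcal L(w_0).$$

(b) Each step multiplies the mean residual by $I-\alpha(ee^T+K_L)/N$. If $\alpha>2$, this matrix has an eigenvalue below $-1$. If $\alpha\le2$, the proof of Proposition 3 gives an eigenvalue of at least $1-2N^{-1-3/d}\log N$. Choose the labels so that the initial residual is the corresponding eigenvector, and apply Jensen's inequality. ∎

Any method that reads one label per step needs order $N$ steps to fit arbitrary labels. The exponent in (a) approaches this limit as the depth grows.

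## 5. Conclusion

For wide random ReLU networks on manifold data, we have found the exponent by which post-activation BN improves conditioning, and shown that the improvement compounds with depth.

The results are asymptotic in $N$, and their constants are not uniform in the depth or the dimension. The proofs use random biases. Proposition 3 shows that the stabilizer must tend to zero for the exponent to change. Training of the hidden layers and generalization are not addressed.

## Appendix A. Proof of Theorems

We define a class of Gaussian fields "of order $q$" and show that the first layer has order 2. We then show that a normalized layer turns order $q$ into order $q/2$. The eigenvalue bounds follow from the same estimates.

### A.1 Conventions

Constants may depend on $M,\nu,C_0,\tau,\gamma$ and the layer. They never depend on $N$, the batch, the widths, $\epsilon$, or the points and scales under discussion. We always take $N$ large. Note that $\nu(B(x,r))$ is comparable to $r^d$ for $r\le3$. The density of the bias is denoted by $\varphi$.

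**Slow functions.** Let $\exp_j$ and $\log_j$ be $j$-fold iterates, and put $\Gamma_j(t)=\exp_j(1+\log_{j+1}t)$. Call a nondecreasing $\Gamma:(0,\infty)\to[1,\infty)$ *slow* if $\Gamma\le\Gamma_j$ eventually, for some $j$. Slow functions are $t^{o(1)}$.

For each $C$ we eventually have $\exp_j(C+\log_{j+1}t)\le\Gamma_{j+1}(t)$. Hence the class is closed under sums, products and the substitution $t\mapsto Ct^C$. Also $\log_{j+1}\Gamma_j(t)\le1+\log_{j+2}t$ eventually, so

$$\exp\big(\Gamma(\Gamma'(t))\big)\ \text{ is slow whenever $\Gamma$ and $\Gamma'$ are slow.}\tag{4}$$

Write $X\lesssim_rY$ if $X\le\Gamma(1/r)Y$ for a slow $\Gamma$, which is uniform in the same sense as the constants. Since $\Gamma(st)\le\Gamma(s^2)\Gamma(t^2)$, we have
$$\sum_{j\ge0}\Gamma(2^j/r)(2^{-j}r)^c\lesssim_rr^c\qquad(c>0).$$
We use this for all dyadic sums.

The symbol $O(r^\infty)$ denotes a quantity bounded by $C_ar^a$ for every $a$. An *$r$-variable* is a random $\Lambda\ge1$ with $\mathbb E\exp(\Lambda/\Gamma(1/r))\le2$ for a slow $\Gamma$. Such a variable satisfies $\Lambda\lesssim_r1$ outside an event of probability $O(r^\infty)$. Consequently, for any event $\mathcal B$,

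$$\mathbb E[\Lambda^C;\mathcal B]\lesssim_r\mathbb P(\mathcal B)+O(r^\infty).\tag{5}$$

**Fields.** Identify a vector in $\mathbb R^N$ with the function on $M$ that equals its $i$th entry on $V_i$. Batch means and variances are then exactly $\nu$-means and $\nu$-variances. The product $v\cdot\psi$ is always the one in $\mathbb R^N$. Put $\iota(y)=x_i$ for $y\in V_i$.

A *resolution* is a number $\delta$ with
$$4N^{-1/d}(\log N)^{C_0}\le\delta\le N^{-1/d}\Gamma(N)$$
for a slow $\Gamma$. It satisfies $|\iota(y)-y|\le\delta/4$, $N\lesssim_\delta\delta^{-d}$ and $\epsilon\le\delta^4/N$. To *enlarge* $\delta$ means to replace it by $\delta\Gamma(1/\delta)$, which is again a resolution.

For $K\succeq0$, let $\|\psi\|_K$ be the least $a$ such that $(v\cdot\psi)^2\le a^2v^TKv$ for all $v$. For a field $z$, put $D(y)=\max z-z(y)$ and $\operatorname{osc}z=\max z-\min z$.

**Local symmetries.** Let $x,x'\in M$ with $\eta=|x-x'|\le\eta_0$, where $\eta_0$ is a small constant. Choose an orthogonal matrix $O$ with $\|O-I\|\le C\eta$ that maps the tangent space at $x$ to the tangent space at $x'$. Let $T(y)$ be the point of $M$ nearest to $x'+O(y-x)$.

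The map $T$ is within $C\eta$ of the identity in $C^2$. So it is a 2-bi-Lipschitz diffeomorphism with $Tx=x'$. The measure $\tilde\nu(\cdot)=\nu(T\,\cdot)$ has density $1+O(\eta)$ with respect to $\nu$. The function $Ty-x'-O(y-x)$ has $C^2$ norm $O(\eta)$, and it vanishes at $x$ together with its derivative. Therefore

$$|Ty-Tx-O(y-x)|\le C\eta|x-y|^2.\tag{6}$$

**Definition.** Let $0<q\le2$. A field $z\sim N(0,K)$ has *order $q$* at resolution $\delta$ if the following hold for all $x\in M$ and $r\in[\delta,3]$.

**(P1)** There is an $r$-variable $\Lambda\ge\max|z|$ such that, for all $y,y'$ and with $\rho=|y-y'|+\delta$,
$$\big|\sqrt{D(y)}-\sqrt{D(y')}\big|\le\Lambda\rho^{q/4}(\rho+r)^{q/4}.$$

**(P2)** There is a *cone* $\psi$, meaning that $\|\psi\|_K\lesssim_r1$ and $\psi(y)-\psi(x)\le r^q-|x-y|^q$ for all $y$. For each isolated $x_i$ there is a *spike* $\psi$, meaning that $\|\psi\|_K\lesssim_\delta1$ and $\psi_j-\psi_i\le-\delta^q$ for all $j\ne i$.

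**(P3)** With probability at least $cr^d$, we have $\max|z|\lesssim_r1$ and $z(y)-z(x)\lesssim_r(|x-y|+r)^q$ for all $y$. Also, $\mathbb P(\operatorname{osc}z\le h)\le Ch^{3/2+d/q}$ for all $h>0$.

**(P4)** For each $x'$ with $\eta=|x-x'|\le\eta_0$, there is a coupling of $z$ with a field $\tilde z$ distributed as $z\circ T$. It does not depend on $r$ and has the following property. Put $Y=z-z(x)$, $\tilde Y=\tilde z-\tilde z(x)$, $\zeta=\eta+\delta/r$ and $t_y=|x-y|+r$. Then, for an $r$-variable $\Lambda$, a constant $c_0\in(0,1]$ and all $y$,
$$|z(x)-\tilde z(x)|\le\Lambda\zeta^{c_0},\qquad |Y(y)-\tilde Y(y)|\le\Lambda\zeta^{c_0}t_y^{q/2}\big(t_y^q+\min\{D(x),\tilde D(x)\}\big)^{1/2}.$$

These properties survive an enlargement of $\delta$.

### A.2 Gaussian Shifts and the First Layer

**Lemma A1.** *Let $z\sim N(0,K)$ and $0<s\le3$, and let $\mathcal A,\mathcal B$ be Borel sets.*

*(a) If $\|\psi\|_K\le1/\log(10/s)$ and $0\le f\le1$, then $\mathbb Ef(z+\psi)\le3\,\mathbb Ef(z)+O(s^\infty)$.*

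*(b) $\mathbb P(\mathcal B)^2\le\exp(\|\psi\|_K^2)\,\mathbb P(\mathcal B+\psi)$.*

*(c) Suppose that $\mathcal B+u\psi$ lies in $\mathcal A$ for $u\in[0,1]$, and misses $\mathcal B$ for $u\in[\alpha,1]$. Then*
$$\mathbb P(\mathcal B)\le3\alpha(1+\|\psi\|_K)\log(10/s)\,\mathbb P(\mathcal A)+O(s^\infty).$$

**Proof.** The law of $z+\psi$ has density $\exp(X-\|\psi\|_K^2/2)$ relative to that of $z$, where $X\sim N(0,\|\psi\|_K^2)$. Splitting according to whether this density exceeds 3 gives (a). The Cauchy–Schwarz inequality gives (b).

For (c), let $u_0=1/((1+\|\psi\|_K)\log(10/s))$. Consider the sets $\mathcal B+j\alpha\psi$ for integers $0\le j\le u_0/\alpha$. They are disjoint subsets of $\mathcal A$, and there are at least $u_0/\alpha$ of them. By (a), each has probability at least $\mathbb P(\mathcal B)/3-O(s^\infty)$. ∎

**Lemma A2.** *The field $z(y)=w^T\iota(y)$, with $w\sim N(0,I)$, has order 2.*

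**Proof.** Put $f(y)=\max_{y'\in M}w^Ty'-w^Ty$. This function is nonnegative, and its Hessian on $M$ is bounded by $C|w|$. Taylor expansion along geodesics gives Glaeser's inequality $|\nabla f|^2\le C|w|f$. So $\sqrt f$ is $C\sqrt{|w|}$-Lipschitz.

We have $D(y)=f(\iota y)-\min_if(x_i)$ and $\min_if(x_i)\le C|w|\delta^2$. Hence $|\sqrt D-\sqrt f|\le C\sqrt{|w|}\,\delta$. This proves (P1) with $\Lambda=C(1+|w|)$.

For (P2), take $\psi(y)=4\,\iota(x)^T\iota(y)$. Then $\|\psi\|_K\le4$. Because the inputs are unit vectors,
$$\psi(y)-\psi(x)=-2|\iota x-\iota y|^2\le\delta^2-|x-y|^2.$$
If $\iota(x)$ is isolated, multiplying $\psi$ by a factor $\lesssim_\delta1$ gives a spike.

For (P3), the event $\{|w|\le4,\ |\nabla f(x)|\le r\}$ has probability at least $cr^d$. On it, Taylor expansion gives the first claim. A closed $d$-manifold does not lie in a $d$-dimensional affine space, so $M$ contains $d+2$ affinely independent points. The batch points near them are uniformly affinely independent. Hence $\mathbb P(\operatorname{osc}z\le h)\le Ch^{d+1}$, which suffices because $d+1\ge3/2+d/2$.

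For (P4), take $\tilde z(y)=(Ow)^T\iota(Ty)$. Then $|z(x)-\tilde z(x)|\le C|w|(\eta+\delta)$. If $\iota$ is replaced by the identity, (6) bounds $|Y(y)-\tilde Y(y)|$ by $C\eta|w||x-y|^2$. The tangential gradients of the two linear functions, at $x$ and at $Tx$, have the same length $|\nabla f(x)|$. So restoring $\iota$ adds at most
$$C\delta\big(|\nabla f(x)|+|w|t_y\big)\le C(1+|w|)\,\delta\,\big(t_y^2+\min\{D(x),\tilde D(x)\}\big)^{1/2}.$$
Since $\delta\le\zeta t_y$, (P4) holds with $c_0=1$. ∎

### A.3 The Location of the Maximum

Define
$$\mathcal A_x(h,\theta)=\{z:\ z(y)-z(x)\le h-\theta|x-y|^q\ \text{ for all }y\}.$$
Thus $\mathcal A_x(h,0)$ is the event $D(x)\le h$.

**Lemma A3.** *Let $z$ have order $q$. After enlarging $\delta$, the following hold for $x\in M$, $r\in[\delta,3]$ and $h=r^q$.*

*(a) $\mathbb P(\mathcal A_x(h,0))\lesssim_rr^d$.*

*(b) $\mathbb P(\mathcal A_x(h,0)\setminus\mathcal A_x(2h,\alpha))\lesssim_r\sqrt\alpha\,r^d$ for $0<\alpha\le1$.*

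*(c) There are a slow $\Gamma$ and a constant $r_0>0$ such that, for $r\le r_0$ and $\theta=1/\Gamma(1/r)$,*
$$\mathbb E[\varphi(z(x));\mathcal A_x(2h,\theta)]\gtrsim_rr^d.$$

**Proof.** We keep $\delta$ fixed and assume $r\ge\delta\Gamma(1/\delta)$ for a sufficiently large slow $\Gamma$.

*Comparison of nearby points.* We claim that there are $\theta$ and $\eta$, each the reciprocal of a slow function of $1/r$, with the following property. For $|x-x'|\le\eta$, and for $f=1$ or $f=\varphi$,

$$\mathbb E[f(z(x'));\mathcal A_{x'}(h,0)]\le C\,\mathbb E[f(z(x));\mathcal A_x(2h,\theta)]+O(r^\infty).\tag{7}$$

Let $\psi$ be the cone at $(x,r)$. Choose $\theta\le1/3$ so small that Lemma A1(a) applies to $2\theta\psi$ with $s=r$. We choose $\eta$ after $\theta$.

The left side of (7) equals $\mathbb E[f(\tilde z(x));\tilde D(x)\le h]$. Discard an event of probability $O(r^\infty)$, so that the variables in (P1) and (P4) are $\lesssim_r1$. Suppose $\tilde D(x)\le h$. If $\eta$ is small enough and $\delta/r\le\eta$, then (P4) gives
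$$|z(x)-\tilde z(x)|\le\theta,\qquad Y(y)\le h+\theta(|x-y|^q+h).$$
It follows that $z+2\theta\psi\in\mathcal A_x(2h,\theta)$.

By (P1) at scale 1, the variance of $z(x)$ is bounded, so $\max|\psi|\le C\|\psi\|_K$. Since $|z(x)|\lesssim_r1$, a sufficiently small $\theta$ also gives $f(\tilde z(x))\le Cf(z(x)+2\theta\psi(x))$. Lemma A1(a) now proves (7).

*(a)* Exchange $x$ and $x'$ in (7), take $f=1$, and integrate over $x'\in B(x,\eta)$. On $\mathcal A_{x'}(2h,\theta)$, the point $x'$ lies within $(2h/\theta)^{1/q}$ of every maximizer of $z$. Hence
$$\eta^d\,\mathbb P(\mathcal A_x(h,0))\le C(h/\theta)^{d/q}+O(r^\infty).$$

*(b)* If $z\in\mathcal A_x(h,0)$ and $0\le u\le1$, then $z+u\psi\in\mathcal A_x(2h,u)$. So Lemma A1(c) applies to the set in (b), with $\mathcal A=\mathcal A_x(2h,0)$ and $s=\alpha r$. Now use (a) and the bound $\alpha\log(10/(\alpha r))\lesssim_r\sqrt\alpha$.

*(c)* Put $r_1=3^{-1/q}\eta/2$. By (P3), there are $a\lesssim_\eta1$ and a set $\mathcal B$ of probability at least $cr_1^d$ on which
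$$\max|z|\le a,\qquad z(y)-z(x)\le a(|x-y|^q+r_1^q).$$
Let $\psi_1$ be the cone at $(x,r_1)$. On $\mathcal B'=\mathcal B+2a\psi_1$ we have $z(y)-z(x)\le a(3r_1^q-|x-y|^q)$. So every maximizer lies in $B(x,\eta/2)$. Also $\max|z|\lesssim_\eta1$ on $\mathcal B'$.

By Lemma A1(b), $\mathbb P(\mathcal B')\ge\exp(-\Gamma(1/\eta))$ for a slow $\Gamma$. The same bound holds on $\mathcal B'$ for $\min_y\varphi(z(y))$. By (4), both quantities are $\gtrsim_r1$.

Outside an event of probability $O(r^\infty)$, (P1) gives $D\le h$ on a ball of radius $\gtrsim_rr$ about a maximizer. We may take this radius to be below $\eta/2$. For $r\le r_0$ we obtain
$$\int_{B(x,\eta)}\mathbb E[\varphi(z(x'));\mathcal A_{x'}(h,0)]\,d\nu(x')\gtrsim_rr^d.$$
Bounding the integrand by (7) proves (c). ∎

### A.4 One Normalized Neuron

In this subsection $z$ has order $q$, and $\delta$ has been enlarged as in Lemma A3. Let $b$ be an independent bias and put $Z=z+b$. Let $\mu$ and $\sigma^2$ be the mean and variance of $Z_+$ over $M$, and define

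$$\sigma_\epsilon^2=\sigma^2+\epsilon,\qquad g=(Z_+-\mu)/\sigma_\epsilon,\qquad K'=\mathbb E\,gg^T.$$

A point $y$ is *active* if $Z(y)>0$.

**Lemma A4.** *For $x,y\in M$, write $t=|x-y|+\delta$ and $\Delta f=f(y)-f(x)$.*

*(a) $\mathbb E(\Delta g)^2\lesssim_tt^q$.*

*(b) Let $\eta=|x-x'|\le\eta_0$. There are jointly Gaussian fields $z'\sim N(0,K')$ and $\tilde z'$, the latter distributed as $z'\circ T$, such that for all $y$*
$$\mathbb E(\Delta z'-\Delta\tilde z')^2\lesssim_t(\eta+\delta/t)^c\,t^q.$$

**Proof.** Let
$$\omega=\operatorname{osc}Z_+=\min\{\max Z,\operatorname{osc}z\}_+.$$
Every active point has $D\le\omega$. For $h\in\{1,\frac12,\frac14,\dots\}$, say that the neuron is in *class $h$* if
$$h/2<\min\{1,\max\{\omega,\delta^q\}\}\le h.$$
Put $r=h^{1/q}$, so that $r\ge\delta$ in every nonempty class.

*Step 1: bounds within a class.* Let $\Lambda$ be the variable of (P1) at a scale $s\in[\delta,\min\{r,t\}]$. We claim that, in class $h$,

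$$\sigma^2\gtrsim_s\Lambda^{-C}\omega^2r^d,\qquad(\Delta g)^2\lesssim_s\Lambda^Cr^{-d}\min\{1,t^q/h\}.\tag{8}$$

Let $r'=cr\Lambda^{-4/q}$ with $c$ small. Suppose first that $r'\ge\delta$. Then $\omega>h/2$. On any ball of radius $r'$, the function $\sqrt D$ differs from its central value by at most $\sqrt\omega/8$. Center two such balls at a maximizer and a minimizer of $z$. On them, $Z_+$ is within $\omega/4$ of its maximum and its minimum, respectively.

If $r'<\delta$, use the cells of these two points instead. They have measure $1/N\ge r'^d/\Gamma(1/r')$.

In both cases, $Z_+$ differs from its mean by at least $\omega/4$ on a set of measure $\gtrsim_s\Lambda^{-C}r^d$. This proves the first bound in (8).

For the second, $\Delta g=0$ unless $x$ or $y$ is active. In that case $D\le\omega$ at one of the two points, and $|\Delta\sqrt D|\le2\Lambda t^{q/2}$. Together with $|\Delta Z_+|\le\omega$, this gives
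$$(\Delta Z_+)^2\le C\Lambda^4\omega^2\min\{1,t^q/\omega\}.$$
Dividing by $\sigma^2$ and using $t\ge\delta$ proves the second bound.

Next we show that

$$\mathbb P(\text{class }h,\ x\text{ or }y\text{ active})\lesssim_rhr^d.\tag{9}$$

This is trivial for $h=1$. For $h<1$ we have $\omega\le h$. So either $\operatorname{osc}z\le h$, or an active point $p\in\{x,y\}$ satisfies $D(p)\le h$ and $0<Z(p)\le h$. The first case is covered by (P3). The second is covered by Lemma A3(a) and the bounded density of $b$.

By (5), (8) and (9), class $h$ contributes $\lesssim_s\min\{h,t^q\}$ to $\mathbb E(\Delta g)^2$, where $s=\min\{r,t\}$. Summing over $h$ proves (a).

*Step 2: the coupling.* Take $z,\tilde z$ from (P4). For $u\in\mathbb R$, put $Z=Y+u$ and $\tilde Z=\tilde Y+u$. The corresponding biases are $b=u-z(x)$ and $\tilde b=u-\tilde z(x)$. Let $g$ be formed from $Z$ using $\nu$, and let $\tilde g$ be formed from $\tilde Z$ using $\tilde\nu$. In $L^2(\mathbb P\otimes du)$, define
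$$F(y)=\varphi(b)^{1/2}g(y),\qquad\tilde F(y)=\varphi(\tilde b)^{1/2}\tilde g(y).$$
Their Gram kernels are $K'(y,y')$ and $K'(Ty,Ty')$. We obtain $z'$ and $\tilde z'$ by applying one isonormal Gaussian process to both families.

Fix $y$ and let $\zeta=\eta+\delta/t$. By (a) we may assume $\zeta<1$. Put $s=\zeta t$ and define $\alpha$ by $\zeta^{c_0}=\alpha^{4+d/q}$. Then $\alpha\ge\zeta$ and $\alpha t^q\ge s^q\ge\delta^q$. It suffices to prove

$$\|\Delta F-\Delta\tilde F\|^2\lesssim_s\sqrt\alpha\,t^q,\tag{10}$$

because $\Gamma(1/s)\lesssim_t\alpha^{-1/4}$ for every slow $\Gamma$.

By (a), we may also assume $\alpha\le1/\Gamma_*(1/s)$, where $\Gamma_*$ is a slow function as large as we wish. A spare factor of $\alpha$ then absorbs any loss in $\lesssim_s$.

*Step 3: discarding bad neurons.* Let $\mathcal G$ be the set on which the following hold.

1. The point $x$ or the point $y$ is active.
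2. $\omega\ge\alpha t^q$.
3. $Z(y')\le-\alpha^2|x-y'|^q$ whenever $|x-y'|^q\ge\omega/\alpha^2$.
4. $|b|\le\log(10/s)$, and the variables of (P1) at scale $s$ and of (P4) at scale $t$ are $\lesssim_s1$.

The thresholds in condition 4 are chosen so that it fails with probability $O(s^\infty)$. We claim that

$$\|\mathbf 1_{\mathcal G^c}\Delta F\|^2=\mathbb E[(\Delta g)^2;\mathcal G^c]\lesssim_s\sqrt\alpha\,t^q.\tag{11}$$

If condition 1 fails, then $\Delta g=0$. The classes $h\le2\alpha t^q$ contain every failure of condition 2, and by Step 1 they contribute $\lesssim_s\alpha t^q$. There are $O(\log(10/s))$ remaining classes, all with $r\ge s$. By (5) and (8), it is enough to show the following in each of them: conditions 1 and 2 hold and condition 3 fails with probability $\lesssim_s\sqrt\alpha\,hr^d$.

Condition 3 is vacuous if $\omega\ge\alpha$. So we may assume $h/2<\omega\le h<2\alpha$. By (P3), the case $\omega=\operatorname{osc}z$ has probability at most $C\sqrt\alpha\,hr^d$.

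Otherwise $\omega=\max Z$. An active point $p\in\{x,y\}$ then has $0<Z(p)\le h$ and $z\in\mathcal A_p(h,0)$. Suppose that also $z\in\mathcal A_p(2h,\alpha)$. Since $|x-y'|^q\le2t^q+2|p-y'|^q$, we get
$$Z(y')\le3h-\alpha|p-y'|^q\le7\omega-\tfrac\alpha2|x-y'|^q.$$
This implies condition 3 when $\alpha\le1/16$. So a failure requires $z\notin\mathcal A_p(2h,\alpha)$. Lemma A3(b) and the bounded density of $b$ give the required probability, and (11) follows.

*Step 4: comparing good neurons.* Work on $\mathcal G$, and put $R=(\omega/\alpha^2)^{1/q}\ge t$. Conditions 1, 2 and 4 give $D(x)\lesssim_s\omega/\alpha$. So (P4) at scale $t$ gives, for all $y'$,

$$|Z(y')-\tilde Z(y')|\lesssim_s\zeta^{c_0}\max\{|x-y'|,R\}^q,\qquad|Z(y)-\tilde Z(y)|^2\lesssim_s\zeta^{2c_0}t^q\omega/\alpha.\tag{12}$$

By condition 3 and $\zeta^{c_0}\le\alpha^4$, both $Z_+$ and $\tilde Z_+$ vanish outside $B(x,R)$. Hence
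$$\|Z_+-\tilde Z_+\|_{L^2(\nu)}\lesssim_s\zeta^{c_0}R^{q+d/2}=\alpha^2\omega^{1+d/(2q)}\lesssim_s\alpha^2\sigma.$$
The last step uses (8) and $\omega\lesssim_sh$.

Replacing $\nu$ by $\tilde\nu$ changes a variance by a factor $1+O(\eta)$. Therefore $\tilde\sigma_\epsilon/\sigma_\epsilon=1+O(\alpha)$. Condition 4 and (P4) also give $\varphi(\tilde b)/\varphi(b)=1+O(\alpha)$. Since $Z(x)=\tilde Z(x)$, it follows from (8) and (12) that, in class $h$,
$$|\Delta F-\Delta\tilde F|^2\lesssim_s\alpha^2|\Delta F|^2+\varphi(b)\,\frac{\alpha^7t^q}{hr^d}.$$
Integrate using (a) and (9), and sum over the classes that meet $\mathcal G$. The contribution of $\mathcal G$ to (10) is $\lesssim_s\alpha^2t^q$.

The bounds in (P4) are symmetric in the two fields, and $T$ changes distances by at most a factor of 2. So Steps 3 and 4 also apply to the second field at the points $Tx,Ty$, and give a set $\tilde{\mathcal G}$. On $\mathcal G\cup\tilde{\mathcal G}$, use Step 4. On the complement, bound $\Delta F$ and $\Delta\tilde F$ separately by (11). This proves (10). ∎

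**Lemma A5.** *After enlarging $\delta$ again, the following hold for a constant $R_0>0$.*

*(a) For $x\in M$ and $R\in[\delta,R_0]$, there is a vector $\beta_{x,R}\ge0$, called a bump, that is at least 1 on $B(x,R)$ and vanishes outside $B(x,2R)$. If the balls $B(y_a,2R)$ are disjoint, then for all $v\perp e$*
$$v^TK'v\gtrsim_RR^q\sum_a(v\cdot\beta_{y_a,R})^2.$$

*(b) For all $v\perp e$, we have $v^TK'v\gtrsim_\delta\delta^q\sum_{x_i\text{ isolated}}v_i^2$.*

**Proof.** We use two facts. First, $v\cdot Z_+=\sigma_\epsilon\,v\cdot g$ for $v\perp e$.

Second, let $h=r^q\le1$. Given $z$, the density of $Z(y)$ on $[-2h,2h]$ is at least $c\varphi(z(y))$, unless $|z(y)|>1/h$. The exception has probability $O(r^\infty)$.

*(a)* Take $\Gamma$ from Lemma A3(c), and put $r=R/(4\Gamma(R^{-2}))^{1/q}$ and $h=r^q$. For small $R$ we have $r\ge R^2$, and hence $\theta R^q\ge4h$. The enlargement of $\delta$ ensures that Lemma A3 applies at scale $r$. Define
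$$\mathcal Q=\{0<\max Z\le4h,\ Z\le0\text{ outside }B(x,2R)\},\qquad\beta^0=\mathbb E[Z_+;\mathcal Q].$$

For $y\in B(x,R)$, the event $\{z\in\mathcal A_y(2h,\theta),\ h\le Z(y)\le2h\}$ lies in $\mathcal Q$. By Lemma A3(c), it has probability $\gtrsim_Rhr^d$. So $\beta^0\gtrsim_Rh^2r^d$ on $B(x,R)$.

On $\mathcal Q$, the active set has measure at least $1/N$, and $\epsilon\le h^2/N$. Thus $\sigma_\epsilon^2\le17h^2\nu(Z>0)$. By Lemma A3(a),
$$\mathbb E[\sigma_\epsilon^2;\mathcal Q]\le17h^2\int_{B(x,2R)}\mathbb P\big(0<Z(y)\le\max Z\le4h\big)\,d\nu(y)\lesssim_Rh^3r^dR^d.$$

Let $\beta_{x,R}$ be $\beta^0$ divided by its minimum on $B(x,R)$. The Cauchy–Schwarz inequality gives
$$(v\cdot\beta_{x,R})^2\lesssim_RR^{-q}\,\mathbb E[(v\cdot g)^2;\mathcal Q].$$
Disjoint balls give disjoint events $\mathcal Q$, so these inequalities can be summed.

*(b)* Let $x_i$ be isolated and $x\in V_i$. Take $r=\delta$, $h=\delta^q$ and $\mathcal A=\mathcal A_x(2h,\theta)$. On $\mathcal A$, we have $z_j\le z_i-h$ unless $V_j\subset B(x,(3/\theta)^{1/q}\delta)$. The number of these exceptional $j$ is $\lesssim_\delta1$.

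Fix an exceptional $j\ne i$ and $\alpha\le1/5$. Adding a nonnegative multiple of the spike preserves $\mathcal A$. So Lemma A1(c), with $5\alpha$ in place of $\alpha$, and Lemma A3(a) give
$$\mathbb P\big(\mathcal A,\ |z_j-z_i|\le2\alpha h\big)\lesssim_\delta\alpha\delta^d+O(\delta^\infty).$$
Choose $\alpha\gtrsim_\delta1$ small enough, and put $a=\alpha h$. By Lemma A3(c), the event
$$\mathcal E_i=\mathcal A\cap\{|z_j-z_i|>2a\text{ for all }j\ne i\}$$
satisfies $\mathbb E[\varphi(z_i);\mathcal E_i]\gtrsim_\delta\delta^d$.

Let $\chi$ be a smooth function supported in $[-1,1]$ with $\chi(0)=1$. On $\mathcal E_i$, integration by parts gives
$$\int(z_j-z_i+u)_+\,\chi''(u/a)\,du=a^2\,\mathbf 1_{j=i}.$$
For $Z=z-z_i+u$ with $|u|\le a$, we have $Z\le3h$, and only exceptional cells are active. So $\sigma_\epsilon^2\lesssim_\delta h^2\delta^d$. Multiply the identity by $v_j$, sum over $j$, and apply Cauchy–Schwarz. This gives
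$$\int_{-a}^a(v\cdot g)^2\,du\gtrsim_\delta\frac{a^3v_i^2}{h^2\delta^d}.$$
Hence $\mathbb E[(v\cdot g)^2;\mathcal E_i,|Z_i|\le a]\gtrsim_\delta hv_i^2$. These events are disjoint for different $i$, and summing proves (b). ∎

### A.5 A Layer of Finite Width

**Lemma A6.** *Let $z$ have order $q$. Let $\widehat K$ be the average of $n\ge N^{1+q/d+\gamma}$ independent copies of $gg^T$. Put $\xi=N^{-\gamma/3}$ and $\lambda_*=N^{-q/d}$. With probability at least $1-2N\exp(-cN^{\gamma/3})$,*

$$-\xi(K'+\lambda_*I)\preceq\widehat K-K'\preceq\xi(K'+\lambda_*I).\tag{13}$$

*Whenever (13) holds, the field $\hat z\sim N(0,\widehat K)$ has order $q/2$ at an enlarged resolution, and*

$$\mathbb E(\hat z(y)-\hat z(x))^2\lesssim_tt^q,\qquad t=|x-y|+\delta.\tag{14}$$

**Proof.** We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $N\times N$ matrices with $\|X_j\|\le R$ and $\|\sum\mathbb EX_j^2\|\le V$, it states that
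$$\mathbb P\Big(\big\|\textstyle\sum X_j\big\|\ge u\Big)\le2N\exp\Big(-\frac{u^2}{2V+2Ru/3}\Big).$$
Conjugate $gg^T-K'$ by $(K'+\lambda_*I)^{-1/2}$. Since $|g|^2\le N$, we may take $R=N/\lambda_*$, $V=nR$ and $u=n\xi$. This gives (13). Then (14) follows from Lemma A4(a) and $\lambda_*\le\delta^q$.

Write $p=q/2\le1$. We check the four properties with $p$ in place of $q$.

*Cones and spikes.* By Lemma A5(a), a bump minus its mean has $K'$-norm $\lesssim_RR^{-p}$. Fix $x$ and $r$. For each $u=2^j\,2^{-1/p}r\le2$ with $j\ge0$, cover the annulus $\{u\le|x-y|\le2u\}$ by $O(1)$ balls of radius $\min\{u/4,R_0\}$, centered in the annulus. These radii are admissible after enlarging $\delta$ by a constant factor.

Let $\psi$ be the sum of $-(2u)^p\beta$ over all the corresponding bumps. They all vanish at $x$, so
$$\psi(y)-\psi(x)\le r^p/2-|x-y|^p.$$
After subtracting its mean, $\|\psi\|_{K'}\lesssim_r1$. For an isolated $x_i$, take instead $\psi=2\delta^p(e_i-e/N)$, where $e_i$ is the $i$th coordinate vector. Lemma A5(b) gives $\|\psi\|_{K'}\lesssim_\delta1$.

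By (13), $K'\preceq2(\widehat K+\xi\lambda_*I)$. For either choice of $\psi$, the vector $\hat\psi=\widehat K(\widehat K+\xi\lambda_*I)^{-1}\psi$ therefore satisfies
$$\|\hat\psi\|_{\widehat K}\le\sqrt2\,\|\psi\|_{K'},\qquad|\hat\psi-\psi|\le\sqrt{2\xi\lambda_*}\,\|\psi\|_{K'}\le\delta^p/4.$$
This proves (P2).

*Oscillation.* Let $J=\lceil3/2+d/p\rceil$. Take $J+1$ disjoint balls of a small fixed radius, with centers $y_0,\dots,y_J$. By Lemma A5(a) and (13), the vector $(\hat z(y_j)-\hat z(y_0))_{j=1}^J$ has covariance at least $cI$. So $\mathbb P(\operatorname{osc}\hat z\le h)\le Ch^J$, which gives the second part of (P3).

*Modulus of continuity.* For $t\in[\delta,3]$, let $\Omega_t=\max_{|y-y'|\le t}|\hat z(y)-\hat z(y')|$. Chain through nets of mesh $u=t,t/2,\dots$, down to order $\delta$. By (14), level $u$ involves at most $Cu^{-2d}$ Gaussian increments, each of standard deviation $\lesssim_uu^p$. The last link takes at most $N^2$ values, each of standard deviation $\lesssim_\delta\delta^p$.

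The maximum of $J$ centered Gaussians has subexponential norm at most $C\log(2J)$ times their largest standard deviation. Summing over the levels shows that $\Omega_t/t^p$ is bounded by a $t$-variable. Hence
$$\Lambda=1+C\sum_{t\text{ dyadic}}\frac{\Omega_t}{t^{p/2}(t+r)^{p/2}}$$
is an $r$-variable, and $|\hat z(y)-\hat z(y')|\le\Lambda\rho^{p/2}(\rho+r)^{p/2}$.

Since $\hat z\perp e$, we have $\max|\hat z|\le\operatorname{osc}\hat z$. Now (P1) follows from $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$. The first part of (P3) holds with probability at least $1/2$.

*Coupling.* By (13), $\widehat K+\xi(K'+\lambda_*I)=K'+\Sigma$ with $0\preceq\Sigma\preceq2\xi(K'+\lambda_*I)$. Decompose one Gaussian vector with this covariance in both ways. This couples $\hat z$ with $z'\sim N(0,K')$ so that
$$\operatorname{Cov}(\hat z-z')\preceq6\xi(K'+\lambda_*I).$$

Attach such a coupling, conditionally independently, to each of the two fields in Lemma A4(b). We obtain jointly Gaussian fields $\hat z$ and $\tilde z$, the latter distributed as $\hat z\circ T$. Note that $\xi\le C(\delta/t)^c$. So for some $c_1\in(0,p/2]$, the difference $Y(y)-\tilde Y(y)$ has standard deviation $\lesssim_t(\eta+\delta/t)^{c_1}t^p$, where $t=|x-y|+\delta$.

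Fix $r$, and let $\zeta=\eta+\delta/r$. For dyadic $u\ge r$, the standard deviation on $B(x,u)$ is $\lesssim_r\zeta^{c_1}u^p$. Take a net of this ball with mesh $\min\{\zeta,1\}u\ge\delta$ and at most $C\zeta^{-d}$ points. Use the Gaussian maximum bound on the net. Off the net, use the moduli of continuity of the two fields. This shows that $\max_{B(x,u)}|Y-\tilde Y|$ has subexponential norm $\lesssim_r\zeta^{c_1/2}u^p$.

Summing over $u$ gives $|Y(y)-\tilde Y(y)|\le\Lambda\zeta^{c_1/2}t_y^p$ for an $r$-variable $\Lambda$. Finally, $\hat z(x)=-\int Y\,d\nu$ and $\tilde z(x)=-\int\tilde Y\,d\tilde\nu$. Hence
$$|\hat z(x)-\tilde z(x)|\le\max|Y-\tilde Y|+C\eta\max|\tilde Y|.$$
This completes (P4). ∎

### A.6 Proof of Theorem 1

Given the first $\ell-1$ layers, the neurons of layer $\ell$ are independent copies of the vector $g$ of Section A.4. The underlying field is that of Lemma A2 if $\ell=1$, and is $N(0,K_{\ell-1})$ otherwise.

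By induction with Lemma A6, this field has order $q_\ell$, and (13) and (14) hold with $\widehat K=K_\ell$. The total failure probability is at most $2NL\exp(-cN^{\gamma/3})\le\exp(-N^{\gamma/4})$.

Fix $\ell$ and write $q=q_\ell$. Since $K_\ell e=0$, (14) bounds the diagonal of $K_\ell$ by a constant. We first treat the range $C\le k\le c\delta^{-d}$.

*Upper bound.* Take a net of $M$ with at most $k/2$ points and mesh $r=Ck^{-1/d}$. Replace row $i$ of $G_\ell/\sqrt{n_\ell}$ by the row belonging to a net point within distance $r$ of $V_i$. The new matrix has rank at most $k/2$. By (14), the squared Frobenius error is $\lesssim_rNr^q$. Therefore
$$\frac k2\,\lambda_k(K_\ell)\le\sum_{j>k/2}\lambda_j(K_\ell)\lesssim_{1/k}Nk^{-q/d}.$$

*Lower bound.* Take $k+1$ disjoint balls of radius $2R$, where $R=ck^{-1/d}$. Their bumps have disjoint supports, and each has squared Euclidean norm at least $cNR^d$. Their span meets $e^\perp$ in a subspace of dimension at least $k$. On this subspace, Lemma A5(a) gives
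$$v^TK'v\gtrsim_RNR^{d+q}|v|^2.$$
So $\lambda_k(K')\gtrsim_{1/k}Nk^{-1-q/d}$. By (13), $\lambda_k(K_\ell)\ge\lambda_k(K')/2-\xi\lambda_*$. The last term is negligible, because $\xi\lambda_*\le N^{-\gamma/3}Nk^{-1-q/d}$.

*Remaining indices.* For bounded $k$, use monotonicity of the eigenvalues and $\operatorname{tr}K_\ell\le N$.

For $c\delta^{-d}<k<m$, the ratio $N/k$ is at most a slow function of $k$. The upper bound again follows by monotonicity. For the lower bound, the vectors in $e^\perp$ supported on isolated points form a space of dimension $m-1$. Lemma A5(b) and (13) give
$$\lambda_k(K_\ell)\ge\lambda_{m-1}(K_\ell)\gtrsim_\delta N^{-q/d},$$
which is the required bound in this range. ∎

### A.7 Proof of Proposition 3

Fix two batch points $x$ and $y$, and let $\Delta$ denote the value at $y$ minus the value at $x$. Write $Z^{(\ell)}$ for the pre-activations. Given the earlier layers, each $\Delta Z_j^{(\ell)}$ is Gaussian. Also $|\Delta g_j^{(\ell)}|\le A|\Delta Z_j^{(\ell)}|$. Jensen's inequality and induction give
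$$\mathbb E|\Delta Z_j^{(\ell)}|^3\le C|x-y|^3.$$

Define $J_0=I$ and
$$J_\ell=\operatorname{diag}\big(a^{(\ell)}\mathbf 1_{Z^{(\ell)}(x)>0}\big)W^{(\ell)}J_{\ell-1},\qquad R^{(\ell)}=\Delta g^{(\ell)}-J_\ell(y-x).$$
A ReLU is linear between two arguments of the same sign. Hence
$$|R_j^{(\ell)}|\le A\big|(W^{(\ell)}R^{(\ell-1)})_j\big|+A|\Delta Z_j^{(\ell)}|\,\mathbf 1\big\{|Z_j^{(\ell)}(x)|\le|\Delta Z_j^{(\ell)}|\big\}.$$
The bias has bounded density and is independent of $\Delta Z_j^{(\ell)}$. So the last term has second moment at most $C\,\mathbb E|\Delta Z_j^{(\ell)}|^3$. Starting from $R^{(0)}=0$, induction gives
$$\mathbb E|R^{(\ell)}|^2/n_\ell\le C|x-y|^3.$$

Split the batch into at most $Cr^{-d}$ groups of diameter at most $r$. In each group, replace the rows of $G_\ell$ by their linearizations at one member. The resulting matrix has rank at most $C(n_0+1)r^{-d}$, which is at most $k/2$ for $r=C'k^{-1/d}$. Thus
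$$\frac k2\,\mathbb E\lambda_k(K_\ell)\le CNr^3,$$
which is the first claim.

By Markov's inequality, $\lambda_{N-1}(K_\ell)\le N^{-3/d}\log N$ with probability $1-O(1/\log N)$. Finally, $\lambda_N(ee^T+K_\ell)\le\lambda_{N-1}(K_\ell)$ by interlacing, and $\lambda_1(ee^T+K_\ell)\ge N$. ∎
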